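\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\tilde{O}}

\title{Residual Bootstrap Corrections Give Near-Optimal Rates \\ and Valid Intervals for Greedy Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a theory for the residual bootstrap that Hooker and Mentch proposed for reducing the bias of tree ensembles. Our trees are grown on full-size bootstrap samples, use the same responses to choose splits and fill leaves, and select among random cut points by the CART score, perturbed by a factor tending to one. Every tree in the correction is regrown. We prove that one correction lowers the interior bias from $h^2$ to $h^4$, up to logarithms, where $h$ is the width of a leaf. Each further correction gains two more powers of $h$. The corrected forest therefore attains the minimax rate, up to logarithms, for every H\"older smoothness $\beta\ge2$. It also yields asymptotically exact confidence intervals for the true regression function from a fixed number of reruns. With the plain CART score the results hold for monotone functions of independent features, and survive polynomially many noise features. With an arbitrarily small bonus for cutting long sides they hold over the whole H\"older class.
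\end{abstract}

\section{Introduction}

This paper shows that the bootstrap can remove the bias of a greedy forest to any order. The central limit theorems of \cite{MH} describe how a random forest \cite{Breiman} varies around its own expectation. Inference about the regression function also requires the bias to be small relative to the standard error, and this generally fails when the forest is tuned for prediction. Hooker and Mentch \cite{HM} proposed a remedy: simulate responses from the fitted forest, grow one new tree on each simulated data set, and subtract the bias seen in the simulation. They reported large gains in accuracy and studied the Monte Carlo error. They left open what the correction does to the bias, and whether the corrected forest has a central limit theorem. By analogy with kernel smoothing, they suggested that the order of the bias improves only near the edge of the covariate space.

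Optimal rates for higher smoothness are known for other kinds of forest. Averaging trees that ignore the responses can give second-order bias \cite{AG,MGS}. The closest result to ours is that of \cite{CKU}, who apply a generalized jackknife to Mondrian forests and obtain minimax rates for all H\"older classes, with valid intervals, at interior points. Their partitions are independent of the data, and their correction relies on an explicit expansion of the bias. In \cite{ZJB}, higher-order rates come from fitting polynomials in the leaves of balanced trees. Less is known when leaf averages are combined with splits that depend on the responses. The intervals of \cite{WA} require honesty (separate responses for splits and leaves) and undersmoothing. Rates for CART forests are given under impurity-decrease or spectral conditions in \cite{Chi,VW}, and \cite{BP} obtain the optimal Lipschitz rate $n^{-1/(d+2)}$ for shape-regular trees. For the related one-step boosted forest, \cite{GH} prove normality around the mean under the assumption that first-stage noise can be ignored in the second stage.

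We answer both of the questions left by \cite{HM} for a class of greedy forests without honesty. For a $\beta$-smooth function, $r$ corrections leave a bias of order $h^{\min(\beta,2r+2)}$ up to logarithms, and the remaining error is asymptotically linear in the noise. To our knowledge these are the first near-minimax rates at arbitrary smoothness, with intervals of nearly matching length, for forests of greedy trees with constant leaves. The algorithm needs no formula for the bias, because the bootstrap reproduces its dependence on the unknown function by growing the trees again.

\section{Greedy Trees and Their Forests} \label{sec:trees}

We observe independent pairs $(X_i,Y_i)$, $i=1,\ldots,n$, with $X_i\in Q=[0,1]^d$ and
\[
Y_i=F(X_i)+\epsilon_i .
\]
A \emph{cell} $t\subset Q$ is an axis-parallel box with side lengths $t_1,\ldots,t_d$ and diameter $|t|$. The split $(j,u)$ cuts side $j$ at the fraction $u$ of its length, giving children $t^-$ and $t^+$. Let $P(t)$ be the fraction of a tree's training sample that lies in $t$, and let $m(t)$ be the mean response there (zero if $t$ is empty). The score of a split is
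\begin{equation} \label{eq:score}
S(t,j,u)=\frac{P(t^-)P(t^+)}{P(t)^2}\left\{m(t^+)-m(t^-)\right\}^2+\lambda t_j^2 .
\end{equation}
The first term is the CART impurity decrease. The constant $\lambda\ge0$ may be zero. When positive, it keeps cells from becoming elongated where the first term vanishes; see \cite{BPS} for the importance of cell shape.

Throughout, smooth means $C^\infty$. Fix a smooth probability density $q$ supported in $[\alpha,1-\alpha]$ for some $\alpha>0$. Fix a smooth $\psi:\mathbb{R}\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. The tuning parameters are a node size $\nu=nh^d$, a number $K$ of cut points per feature, and a greediness parameter $\kappa$. Starting from the root $Q$, each node $t$ is treated as follows.
\begin{enumerate}
\item With probability $1-\psi(P(t)/h^d)$, make $t$ a leaf with prediction $m(t)$. Nodes with at most $\nu$ points therefore stop, and nodes with at least $2\nu$ points continue.
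\item Otherwise draw $K$ independent positions from $q$ for each feature, giving $dK$ candidate splits. Draw feature weights $\xi\in[\xi_0,1]^d$ from any chosen distribution, where $\xi_0>0$ is fixed.
\item Use the candidate that maximizes $\xi_j\,S(t,j,u)\,e^{G/\kappa}$, where $G$ is a standard Gumbel variable drawn afresh for each candidate.
\end{enumerate}
Ties are broken at random and depth is capped at $n$; neither convention will matter. A \emph{forest} is the average of $B$ such trees, each grown on $n$ pairs drawn with replacement.

For $K=1$ this is a version of Extra-Trees \cite{Geurts}, and for large $K$ it approaches the exhaustive search of CART over the support of $q$. Taking $\xi_j=1$ gives bagged trees, while random weights give a soft form of feature subsampling. Step 3 selects a candidate with probability proportional to $(\xi_jS)^\kappa$. Softmax selection was used in \cite{DD} to make the expected tree a regular function of the responses, and it serves the same purpose here. We let $\kappa$ grow, so the trees become fully greedy in the following sense: the chosen candidate attains a fraction $1-\delta$ of the best weighted score with probability at least $1-dKe^{-\delta\kappa}$.

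\section{An Iterated Residual Bootstrap for Forests}

Let $U$ be a compact subset of the open cube on which predictions are wanted. Let $\zeta_1,\ldots,\zeta_r$ be fixed smooth $[0,1]$-valued functions with compact support in the open cube. We require that $\zeta_k=1$ on the support of $\zeta_{k+1}$ and that $\zeta_r=1$ on $U$. \emph{When $r=1$ we also allow $\zeta_1\equiv1$.} The procedure is:
\begin{enumerate}
\item Grow a forest $\hat F_0$ on the data. Compute its out-of-bag residuals (using a prediction of zero for any point that is never out of bag) and center them to obtain $\hat\epsilon_1,\ldots,\hat\epsilon_n$.
\item For $k$ from 1 to $r$
\begin{enumerate}
\item For each of $B$ trees, draw $\epsilon_1^*,\ldots,\epsilon_n^*$ with replacement from the residuals, set
\[
Y_i^*=\zeta_k(X_i)\{\hat F_{k-1}(X_i)+\epsilon_i^*\}+\{1-\zeta_k(X_i)\}Y_i,
\]
and grow the tree from the root on a bootstrap sample of the pairs $(X_i,Y_i^*)$.
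\item With $\hat F_k^o$ the average of these trees, set $\hat F_k=\hat F_{k-1}+\hat F_0-\hat F_k^o$.
\end{enumerate}
\item Return $\hat F_r$.
\end{enumerate}
For $r=1$ and $\zeta_1\equiv1$ this is the estimator $2\hat F_0-\hat F_1^o$ of \cite{HM}, with centered residuals. For larger $r$, the tapers leave the observed responses in place in a thin strip along the boundary. We use them because errors in that strip would otherwise affect the top splits of every regrown tree, and through them the interior predictions.

The recursion is the iterative bias correction of \cite{Kuk}. For a fixed linear smoother it reduces to repeated twicing \cite{Tukey}, which is known to raise the order of a kernel \cite{SM,PLH}. That argument does not apply here, since each forest has its own weights and these depend on the responses being averaged.

\section{Rates, Intervals and Computational Costs}

We write $C^\beta$ for the functions on $Q$ whose derivatives of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$. The following are assumed throughout.
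\begin{description}
\item[Model] For some $\beta\ge2$, $F\in C^\beta$, and $X_i$ has a density $p\in C^{\beta-1}$ that is bounded away from zero. The errors are i.i.d., independent of the covariates and sub-Gaussian, with mean zero and variance $\sigma^2>0$.
\item[Score] Either (i) $\lambda>0$; or (ii) $\lambda=0$, the features are independent, and every $|\partial_jF|$ is bounded away from zero.
\item[Tuning] $(\log n)^2\le\kappa=n^{o(1)}$, $1\le K\le\kappa$, $\nu\le B\le n^2$, and for some $c>0$
\begin{equation} \label{eq:range}
n^{-1/(d+2)+c}\le h\le n^{-c}.
\end{equation}
\end{description}
If $\kappa$ is a power of $\log n$, all factors $\kappa^C$ below are logarithmic. Let $s=(nh^d)^{-1/2}$, the order of the standard error of a leaf mean. By \eqref{eq:range}, both $h$ and $s/h$ decay polynomially in $n$. The proofs are given in the appendices.

\begin{thm} \label{thm:main}
Fix $r\ge0$ and $A>0$. There is a constant $C$ such that the following holds for all large $n$ and every $x\in U$. There are weights $w_1,\ldots,w_n$, depending on the sample only through $X_1,\ldots,X_n$, such that with probability at least $1-n^{-A}$
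\begin{equation} \label{eq:main}
\Big|\hat F_r(x)-F(x)-\sum_{i=1}^nw_i\epsilon_i\Big|\le\kappa^C\left\{h^{\min(\beta,\,2r+2)}+s\left(h+\frac sh\right)\right\}
\end{equation}
and
\begin{equation} \label{eq:weights}
\kappa^{-C}s\le\|w\|_2\le\kappa^Cs,\qquad\max_i|w_i|\le\kappa^Cs^2 .
\end{equation}
The constants depend on $F$ and $p$ only through their H\"older norms and the lower bounds assumed above.
\end{thm}

The first term on the right of \eqref{eq:main} is the bias, and the second is polynomially smaller than the standard error. The $w_i$ are not the usual forest weights. They also contain the effect of each response on the choice of splits, in all $r+1$ forests.

\begin{cor} \label{cor:rate}
If $r\ge\beta/2-1$ and $h=n^{-1/(2\beta+d)}$, then
\[
\sup_{x\in U}E\{\hat F_r(x)-F(x)\}^2\le\kappa^Cn^{-2\beta/(2\beta+d)} .
\]
\end{cor}

When $\lambda>0$ this holds uniformly over balls of $C^\beta$, on which $n^{-2\beta/(2\beta+d)}$ is the minimax rate \cite{Stone}. The original estimator of \cite{HM} covers $\beta\le4$, and so reaches $n^{-8/(8+d)}$. Tuning the uncorrected forest within \eqref{eq:range} cannot do this.

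\begin{prop} \label{prop:lower}
Suppose that $\beta>2$ and that $F$ has a strict local maximum in the open cube. There is a closed ball $U$ in the open cube such that, for all large $n$ and every $h$ satisfying \eqref{eq:range},
\[
E\int_U\{\hat F_0(x)-F(x)\}^2dx\ge\kappa^{-C}n^{-4/(4+d)} .
\]
\end{prop}

For inference the standard error must include the variability of the correction, as in robust bias correction \cite{CCF}. We estimate it with a variant of the cheap bootstrap \cite{Lam}, which \cite{RL} apply to bagging with the expected prediction as the target. Fix $R\ge1$. For $l=1,\ldots,R$, draw $\epsilon_1^{(l)},\ldots,\epsilon_n^{(l)}$ with replacement from the residuals $\hat\epsilon_i$, and rerun the whole procedure on $(X_i,Y_i+\epsilon_i^{(l)})$ to obtain $\hat F_r^{(l)}$. Set
\[
\hat s^2=\frac1R\sum_{l=1}^R\{\hat F_r^{(l)}(x)-\hat F_r(x)\}^2 .
\]

\begin{thm} \label{thm:clt}
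Suppose that $h^{\min(\beta,2r+2)}\le n^{-c}s$ for some $c>0$. For every $x\in U$,
\[
\frac{\hat F_r(x)-F(x)}{\sigma\|w\|_2}\stackrel d\rightarrow N(0,1)
\qquad\mbox{and}\qquad
\frac{\hat F_r(x)-F(x)}{\hat s}\stackrel d\rightarrow t_R ,
\]
where $t_R$ is Student's distribution with $R$ degrees of freedom.
\end{thm}

The usual $t$ interval thus has asymptotically exact coverage for $F(x)$ itself. The choice $h=n^{-1/(4+d)}$ is rate-optimal for the uncorrected forest, and there one correction gives valid intervals whenever $\beta>2$. If $r\ge\beta/2-1$ and $h$ is slightly smaller than in Corollary \ref{cor:rate}, the intervals have length $O_P(n^{-\beta/(2\beta+d)+\delta})$ for any chosen $\delta>0$. The estimate costs $r+1$ forests and the interval costs $(R+1)(r+1)$. The theorems include the Monte Carlo error of using finitely many trees.

Greedy splitting also lets the forest ignore irrelevant features, which a partition drawn independently of the responses cannot do.

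\begin{cor} \label{cor:sparse}
In case (ii), append i.i.d.\ feature vectors $Z_i\in[0,1]^{d'}$ that have uniform marginals and are independent of the data, with $d'$ at most polynomial in $n$. Run the procedure on all $d+d'$ features, applying any tapers only to the features on which the first forest splits. For $x\in U$ and any $z$, this run can be coupled with the run on the $d$ relevant features so that, with probability tending to one, the estimate and interval at $(x,z)$ equal those at $x$.
\end{cor}

The bias bound rests on two observations. First, ``$x$ and $y$ share a leaf'' is a symmetric relation however the tree was grown. This makes the bias a second-order difference, provided that the probability of sharing a leaf changes smoothly when $x$ and $y$ move together. Second, moving the two points is equivalent to moving the nearby cut points in the opposite direction. The law of each split changes smoothly under this deformation, at every depth, and a path has only $O(\log n)$ splits. The bias therefore behaves like $h^2$ times a nonlinear operator of second order applied to $F$. A change of order $h^2$ in $F$ then changes the bias by order $h^4$, and that change is the error of the bootstrap.

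\section{Conclusion}

We have shown that the residual bootstrap of \cite{HM} changes the rate of convergence of a greedy forest. Iterating it gives the minimax rate up to logarithms at every smoothness $\beta\ge2$, and it supports inference about the regression function without honesty or subsampling. The improvement occurs in the interior of the covariate space, so it does not depend on edge effects.

The results do not cover Breiman's algorithm exactly. Our cut points are random and avoid the ends of a cell, near-ties and the stopping rule are randomized, features are down-weighted rather than excluded, and leaves contain polynomially many points. We make no claim on the boundary and have not optimized the powers of $\kappa$. The results are asymptotic, and we have not examined them numerically. The main remaining question is whether the randomness of bagging alone can replace the perturbation in step 3 of Section \ref{sec:trees}.

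\appendix

\section{Proof of Theorem \ref{thm:main}}

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a\lesssim b$, or $a=\Ot(b)$, if $|a|\le\kappa^Cb$ for large $n$. This absorbs powers of $\log n$ and of $K$, and any quantity that is $\Ot(h)$ or $\Ot(s/h)$ tends to zero. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. A bound holds \emph{with high probability} (w.h.p.) if, for every $A$, it holds with probability at least $1-n^{-A}$ with constants depending on $A$. Polynomially many such bounds can be imposed at once. Put
\[
\tau=s+h^\beta,\qquad\Delta=hs+s^2/h+h^\beta,
\]
so that $\Delta\le C\tau$ and $\tau^2/h\le C\Delta$.

We first study a tree as a function of the cell masses and means that it is given. We then bound the bias of the noiseless iteration, and finally compare the actual iteration with the noiseless one.

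\subsection{The Law of a Path}

Let $P_0(t)=\Pr(X\in t)$ and $m_0(t)=E\{F(X)\mid X\in t\}$. Their scores satisfy
\begin{equation} \label{eq:popscore}
c_0t_j^2\le S(t,j,u)\le C_0t_j^2\qquad\mbox{for all $t$, $j$ and $u\in[\alpha,1-\alpha]$.}
\end{equation}
For the upper bound, the $p$-weighted mean of $F$ on the slice $t\cap\{y_j=a\}$ is Lipschitz in $a$, uniformly in $t$, because $F$ and $p$ are Lipschitz and $p$ is bounded below. Both $m_0(t^\pm)$ are averages of slice means, so they differ by at most $Ct_j$. The lower bound is immediate if $\lambda>0$. In case (ii), the other features have the same law in the two children and $\partial_jF$ has constant sign. Hence $|m_0(t^+)-m_0(t^-)|$ is at least a constant times the difference between the two conditional means of $X_j$, which is at least $ct_j$. Both children also carry a fixed fraction of the mass of $t$.

The algorithm of Section \ref{sec:trees} can be run with any pair $(P,m)$ of functions on cells. For the analysis we discard branches that cut a short side. Let $c_1^2=\xi_0c_0/(32dC_0)$, and let $\chi:\mathbb{R}\to[0,1]$ be smooth, equal to 0 on $(-\infty,c_1]$ and to 1 on $[2c_1,\infty)$. When feature $j$ is selected at $t$, we discard the branch with probability $1-\chi(t_j/|t|)$.

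A \emph{path} is a sequence of nodes from the root to a leaf, together with the feature weights, candidate positions and winner at each split. Let $\rho$ be the expected counting measure of the undiscarded paths, and let $\rho_x$ be its restriction to paths whose leaf contains $x$. In integrals against these measures, $t$ denotes the leaf. The measure $\rho_x$ is the law of a killed Markov chain. Its \emph{step kernel} at a node $t$ gives mass $1-\psi(P(t)/h^d)$ to stopping, and mass
\begin{equation} \label{eq:step}
\psi\Big(\frac{P(t)}{h^d}\Big)\,\chi\Big(\frac{t_{j_g}}{|t|}\Big)\,\pi_g\,\Pr(d\xi)\prod_{l=1}^{dK}q(u_l)\,du_l,
\qquad
\pi_g=\frac{\{\xi_{j_g}S(t,j_g,u_g)\}^\kappa}{\sum_l\{\xi_{j_l}S(t,j_l,u_l)\}^\kappa},
\end{equation}
to drawing candidates $(j_l,u_l)$, selecting the $g$th, and moving to the child that contains $x$.

Call a node \emph{reachable} if it contains $x$ and arises from splits that satisfy $u\in[\alpha,1-\alpha]$, $t_j\ge c_1|t|$ and $P(t)\ge h^d$. A reachable leaf must in addition have $P(t)\le2h^d$. The step kernel, and all the derivatives of it taken below, lead only to reachable nodes and leaves. For small constants $c_2$ and $c_3$, chosen in that order, let
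\[
\cR_x=\big\{t:\ \min_jt_j\ge c_2|t|,\ \ |t|\ge c_2h,\ \ \mathrm{dist}(x,t)\le|t|/c_2\big\},
\]
and call $(P,m)$ \emph{admissible at $x$} if $|P/P_0-1|\le c_3$ and $|m-m_0|\le c_3|t|$ on $\cR_x$. The admissible pairs form a convex set.

\begin{lem} \label{lem:regular}
Let $(P,m)$ be admissible at $x$. All reachable nodes belong to $\cR_x$ and have depth at most $C\log n$. At those with $P(t)\ge h^d$, all candidate children belong to $\cR_x$ and all scores lie in $[c|t|^2,C|t|^2]$. Reachable leaves have all sides in $[ch,Ch]$ and satisfy $|m(t)-F(x)|\le Ch$. The mass of $\rho_x$ differs negligibly from one.
\end{lem}

\begin{proof}
By induction, every side of a reachable node is at least $\alpha c_1|t|$, since a side is cut only when it is at least $c_1|t|$ and diameters decrease. If such a node is in $\cR_x$ and $P(t)\ge h^d$, then $|t|\ge ch$. Its candidate children are then in $\cR_x$ for a choice of $c_2$ that does not depend on $c_3\le1/2$. Each split multiplies the volume by at most $1-\alpha$, which bounds the depth. A leaf has volume at most $Ch^d$, which bounds its sides and hence $|m(t)-F(x)|$.

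For $c_3$ small, \eqref{eq:popscore} gives $c_0t_j^2/2\le S\le2C_0t_j^2$. By the choice of $c_1$, a candidate with $t_j\le2c_1|t|$ has at most half the weighted score of a candidate on the longest side. The discarded mass is therefore at most $CK2^{-\kappa}\log n$.
\end{proof}

We will use the following \emph{product rule}. Suppose that the step kernels depend smoothly on parameters, and that their derivatives of multi-order $\gamma$ have total variation at most $T_\gamma$ at all reachable nodes. Then the derivative of order $\gamma\ne0$ of the path measure has total variation at most
\begin{equation} \label{eq:product}
(C\log n)^{|\gamma|}\max_{\gamma_1+\cdots+\gamma_l=\gamma,\ \gamma_i\ne0}T_{\gamma_1}\cdots T_{\gamma_l}.
\end{equation}
To see this, make the stopped state absorbing so that all paths have the same length. Apply Leibniz's rule and integrate from the last step backwards. Each undifferentiated kernel has mass at most one.

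Define
\[
\Psi_x(P,m)=F(x)+\int\{m(t)-F(x)\}\,d\rho_x .
\]
If $(P,m)$ is admissible and $|m|\lesssim1$ on all cells, this differs negligibly from the expected prediction at $x$ of the tree without discarding.

\begin{lem} \label{lem:perturb}
Let $(P,m)$ be admissible at $x$.
\begin{enumerate}[(a)]
\item If $(P',m')$ is admissible, and $|P'-P|\le aP_0$ and $|m'-m|\le a|t|$ on $\cR_x$, then $|\Psi_x(P',m')-\Psi_x(P,m)|\lesssim ha$.
\item There is a signed measure $\Lambda$ on $\cR_x$, determined by $(x,P,m)$, with $\int|t|\,d|\Lambda|\lesssim h$ and with total mass negligibly different from one, such that
\[
\Psi_x(P,m+\mu)=\Psi_x(P,m)+\int\mu\,d\Lambda+\Ot(a^2/h)
\]
whenever $(P,m+\mu)$ is admissible and $|\mu|\le a$ on $\cR_x$.
\end{enumerate}
\end{lem}

\begin{proof}
Interpolate linearly between the two pairs. Derivatives of any fixed order of the $\pi_g$ with respect to the log scores are $\Ot(1)$.

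In (a), the derivatives of the log scores and of $\psi(P(t)/h^d)$ are $O(a)$. By \eqref{eq:product}, the derivative of $\rho_x$ is $\Ot(a)$. The integrand $m(t)-F(x)$ is $O(h)$ and has derivative $O(ha)$.

In (b), the first derivative at $(P,m)$ is
\[
\int\Big[\mu(t)+\{m(t)-F(x)\}\sum_{\mathrm{splits}}\partial\log\pi_g\Big]d\rho_x .
\]
At a split of the node $t'$, $\partial\log\pi_g$ is a linear combination of the differences $\mu(t'^+)-\mu(t'^-)$ over the candidates, with coefficients $O(\kappa/|t'|)$. The display therefore defines a signed measure $\Lambda$ with $\int|t|\,d|\Lambda|\lesssim h$. For $\mu\equiv1$ the differences vanish, so $\Lambda$ has the same mass as $\rho_x$. Along the whole segment, the first two derivatives of $\rho_x$ are $\Ot(a/h)$ and $\Ot(a^2/h^2)$ by \eqref{eq:product}. The second derivative of $\Psi_x$ is thus $\Ot(a^2/h)$.
\end{proof}

\subsection{The Bias of the Noiseless Iteration}

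Extend $F$ and $p$ to $\mathbb{R}^d$ with the same smoothness. Convolve them at scale $h$ with a smooth, compactly supported kernel that has sufficiently many vanishing moments. The results satisfy
\[
|\tilde F-F|\le Ch^\beta,\quad|\partial^\gamma\tilde F|\le C_\gamma h^{\min(0,\beta-|\gamma|)},\quad
|\tilde p-p|\le Ch^{\beta-1},\quad|\partial^\gamma\tilde p|\le C_\gamma h^{\min(0,\beta-1-|\gamma|)}.
\]
Let $\tilde P(t)=\int_t\tilde p$ and $m_f(t)=\int_tf\tilde p/\tilde P(t)$. With $\rho^f$ the path measure of $(\tilde P,m_f)$, define the noiseless bias and the noiseless forest by
\[
b(f)(x)=\int\{m_f(t)-f(x)\}\,d\rho^f_x,\qquad\Phi(f)=f+b(f).
\]
For bounded $f$ with $(\tilde P,m_f)$ admissible, $\Phi(f)(x)$ differs negligibly from $\Psi_x(\tilde P,m_f)$.

For $a\ge0$, a smooth function $f$ (depending on $n$) belongs to $\cH_a(V)$ if
\[
|\partial^\gamma f|\lesssim h^{\min(a,\,\beta-|\gamma|)}\quad\mbox{on $V$, for each $\gamma$.}
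\]
Thus $\tilde F\in\cH_0(Q)$, and these classes are closed under multiplication by fixed smooth functions. Let $D(x)$ be the distance from $x$ to the boundary of $Q$. The next lemma is the main step.

\begin{lem} \label{lem:bias}
Let $V$ be a compact subset of the open cube.
\begin{enumerate}[(a)]
\item $b(\tilde F)\in\cH_2(V)$. On all of $Q$, $|b(\tilde F)|\le Ch$ and $|b(\tilde F)|\lesssim h^2/\max(h,D)$.
\item If $\delta\in\cH_a(Q)$ with $a\ge2$, then $b(\tilde F+\delta)-b(\tilde F)\in\cH_{a+2}(V)$.
\item $|b(\Phi(\tilde F))-b(\tilde F)|\lesssim h^{\min(4,\beta)}$ on $V$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $M_a(i)=h^{\min(a,\beta-1-i)}$. This is nondecreasing in $i$, and since $a\ge0$ and $\beta\ge1$,
\begin{equation} \label{eq:M}
M_a(i)M_0(i')\le M_a(i+i').
\end{equation}
For (a) and (b), let $f=\tilde F+\theta\delta$ with $\theta\in[0,1]$, taking $\delta=0$ in (a). Then $f\in\cH_0(Q)$. Since $|\delta|\lesssim h^2$, the pair $(\tilde P,m_f)$ is admissible at every point.

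\emph{Step 1: symmetry.} Define
\[
\Gamma(x,y)=\int\frac{\one\{x,y\in t\}}{\tilde P(t)}\,d\rho^f,\qquad
J(x,z)=\tilde p(x)\tilde p(x+z)\{f(x+z)-f(x)\}\Gamma(x,x+z).
\]
By Lemma \ref{lem:regular}, $J(x,z)=0$ unless $|z|\le C_1h$, for a constant $C_1$. Fubini's theorem gives $\tilde p(x)b(f)(x)=\int J(x,z)dz$. Since $\Gamma$ is symmetric, $J(x,-z)=-J(x-z,z)$. Hence, for $D(x)\ge8C_1h$,
\begin{equation} \label{eq:sym}
\tilde p(x)\,b(f)(x)=\frac12\int_{|z|\le C_1h}\{J(x,z)-J(x-z,z)\}\,dz .
\end{equation}

\emph{Step 2: moving the cut points.} We claim that for $D=D(x)\ge4C_1h$ and fixed $|z|\le C_1h$,
\begin{equation} \label{eq:Gamma}
|\partial_x^\gamma\{\Gamma(x,x+z)\}|\lesssim\frac{M_0(|\gamma|)}{h^dD^{|\gamma|}},\qquad
|\partial_\theta\partial_x^\gamma\{\Gamma(x,x+z)\}|\lesssim\frac{M_a(|\gamma|)}{h^dD^{|\gamma|}} .
\end{equation}
Fix a smooth $\eta$ that equals 1 on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. For small $v\in\mathbb{R}^d$, define $\phi=\phi_v$ coordinatewise by
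\[
\phi_j(y_j)=y_j+v_j\,\eta\{(y_j-x_j)/D\}.
\]
Each $\phi_j$ is an increasing diffeomorphism of $[0,1]$, and $\phi$ sends $x$ to $x+v$ and $x+z$ to $x+z+v$. Applying $\phi$ to every candidate cut point is a bijection on paths that replaces each node $t$ by $\phi t$. This change of variables gives
\begin{equation} \label{eq:pull}
\Gamma(x+v,x+z+v)=\int\frac{\one\{x+z\in t\}}{\tilde P(\phi t)}\,d\rho_x^{f,v}.
\end{equation}
Here the step kernel of $\rho_x^{f,v}$ is \eqref{eq:step} with every cell replaced by its image, and with each $q(u)$ replaced by $q(u^v)\,\partial u^v/\partial u$. For a cut in a side $(y_0,y_0+t_j)$, the new relative position is
\[
u^v=\int_0^u\phi_j'(y_0+u't_j)\,du'\Big/\int_0^1\phi_j'(y_0+u't_j)\,du' .
\]
The indicator in \eqref{eq:pull} no longer depends on $v$. The remaining factors are smooth and have compact support in the cut positions, so we may differentiate under the integral. We bound their derivatives at $v=0$.

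First, $\phi_j'=1+(v_j/D)\eta'$. The $\partial_v^\gamma$ derivatives of $u^v$, $\partial u^v/\partial u$ and $(\phi t)_j/t_j$ are therefore $O(D^{-|\gamma|})$, whatever the size of the cell.

Second, $\tilde P(\phi t)=\int_tp_v$, where $p_v=(\tilde p\circ\phi)\prod_j\phi_j'$ satisfies $|\partial_v^\gamma p_v|\lesssim D^{-|\gamma|}M_0(|\gamma|)$. The same bound follows for the derivatives of $\tilde P(\phi t)/\tilde P(t)$ and, by \eqref{eq:M}, for those of its reciprocal.

Third, for any $g\in\cH_{a'}(Q)$,
\[
m_g(\phi t^+)-m_g(\phi t^-)=\frac{\int_{t^+}\int_{t^-}\{g(\phi y)-g(\phi y')\}\,p_v(y)p_v(y')\,dy'dy}{\tilde P(\phi t^+)\,\tilde P(\phi t^-)} .
\]
At $v=0$ we have $\partial_v^\gamma g(\phi y)=\partial^\gamma g(y)\prod_j\eta\{(y_j-x_j)/D\}^{\gamma_j}$. The gradient of this in $y$ is $\Ot(D^{-|\gamma|}M_{a'}(|\gamma|))$. Since $|y-y'|\le|t|$, \eqref{eq:M} gives
\[
\big|\partial_v^\gamma\{m_g(\phi t^+)-m_g(\phi t^-)\}\big|\big/|t|\lesssim D^{-|\gamma|}M_{a'}(|\gamma|).
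\]
We use this with $(g,a')=(f,0)$, and with $(g,a')=(\delta,a)$ for the derivative in $\theta$.

The score divided by $|t|^2$ is a polynomial with bounded coefficients in the normalized quantities just considered. It is bounded above and below by Lemma \ref{lem:regular}. The chain rule and \eqref{eq:M} now show that $\partial_v^\gamma$ of the step kernel has total variation $\Ot(D^{-|\gamma|}M_0(|\gamma|))$. Here at most $|\gamma|$ of the $dK$ position densities are differentiated in any term, and the others integrate to one. In $\partial_\theta\partial_v^\gamma$, exactly one factor of each term carries the derivative in $\theta$, so the bound becomes $\Ot(D^{-|\gamma|}M_a(|\gamma|))$. The product rule \eqref{eq:product}, together with \eqref{eq:M} and $\tilde P(t)\ge ch^d$, proves \eqref{eq:Gamma}.

\emph{Step 3: proof of (a) and (b).} The derivative $\partial_x^\gamma\{f(x+z)-f(x)\}$ is $\Ot(hM_0(|\gamma|))$, and its derivative in $\theta$ is $\Ot(hM_a(|\gamma|))$. So $J$ satisfies the bounds \eqref{eq:Gamma} with an extra factor $h$. In \eqref{eq:sym}, the difference contributes another factor $h$ and one more derivative, and the integral contributes $h^d$. Dividing by $\tilde p$ and using \eqref{eq:M}, we find for $D\ge8C_1h$ that
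\[
|\partial^\gamma b(f)|\lesssim\frac{h^2M_0(|\gamma|+1)}{D^{|\gamma|+1}},\qquad
|\partial_\theta\partial^\gamma b(f)|\lesssim\frac{h^2M_a(|\gamma|+1)}{D^{|\gamma|+1}} .
\]
Now $h^2M_a(|\gamma|+1)=h^{\min(a+2,\beta-|\gamma|)}$, and $D$ is bounded below on $V$. This proves the first claim of (a) and, on integrating over $\theta$, proves (b). The rest of (a) follows from the case $\gamma=0$, in which $M_0(1)=1$, and from the bound $Ch$ on leaf diameters.

\emph{Step 4: proof of (c).} Take a smooth $\zeta$ with compact support in the open cube that equals 1 on a neighborhood of $V$. Write $b(\tilde F)=\delta+\delta'$ with $\delta=\zeta\,b(\tilde F)\in\cH_2(Q)$. Part (b) bounds the effect of $\delta$. It remains to show that $|\partial_\theta b(f)|\lesssim h^4$ on $V$ for $f=\tilde F+\delta+\theta\delta'$.

Let $x$ be within $C_1h$ of $V$. A cell of $\cR_x$ that meets the support of $\delta'$ has diameter and volume at least $c$. Since $|\delta'|\le Ch$, the pair $(\tilde P,m_f)$ is admissible at $x$. For such a cell $t$, part (a) gives $|\int_t\delta'\tilde p|\lesssim h^2$, because $\int_Q\max(h,D)^{-1}\le C\log n$.

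The function $\delta'$ is bounded, and it is continuous in the open cube because cut points have densities. So $\int_{\phi t}\delta'\tilde p$ is continuously differentiable in $v$. Its derivative in $v_j$ at zero is a combination, with bounded coefficients, of integrals over those faces $\{y_j=y_0\}$ of $t$ that move. These have $|y_0-x_j|\le D(x)/2$, so $y_0$ is bounded away from 0 and 1. Part (a) then bounds each face integral by $\Ot(h^2)$ as well.

Thus $|\partial_v^\gamma m_{\delta'}(\phi t)|\lesssim h^2|t|$ for $|\gamma|\le1$. The argument of Step 2 gives $|\partial_\theta\partial_x^\gamma\{\Gamma(x,x+z)\}|\lesssim h^{2-d}$ for $|\gamma|\le1$. The other factors of $J$ do not depend on $\theta$ near $V$. As in Step 3, \eqref{eq:sym} yields $|\partial_\theta b(f)|\lesssim h^4$.
\end{proof}

The noiseless version of the procedure is $f_0=\tilde F$, $g_0=\Phi(\tilde F)$ and
\[
f_k=\zeta_kg_{k-1}+(1-\zeta_k)\tilde F,\qquad g_k=g_{k-1}+g_0-\Phi(f_k).
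\]
Wherever $\zeta_k=1$ we have
\[
g_k-\tilde F=b(\tilde F)-b(f_k).
\]
For compactly supported tapers, Lemma \ref{lem:bias}(a) gives $f_1-\tilde F\in\cH_2(Q)$. If $f_k-\tilde F\in\cH_{2k}(Q)$, then part (b) gives $f_{k+1}-\tilde F=\zeta_{k+1}\{b(\tilde F)-b(f_k)\}\in\cH_{2k+2}(Q)$. A final use of (b) gives
\begin{equation} \label{eq:popbias}
|g_r-F|\lesssim h^{\min(\beta,2r+2)}\quad\mbox{on }U.
\end{equation}
For $r=0$ this bound is part (a), and for $r=1$ with $\zeta_1\equiv1$ it is part (c).

Each $f=f_k$ also satisfies
\begin{equation} \label{eq:close}
\|f-F\|_\infty\le Ch,\qquad\sup_{t\in\cR_x}|m_f(t)-m_0(t)|/|t|\to0 .
\end{equation}
This holds uniformly over $x\in Q$, except for $f_1$ when $\zeta_1\equiv1$. In that case it holds uniformly over $x\in U$, as in Step 4, and $U$ is the only place where the second forest is evaluated.

\subsection{The Sampling Error of One Forest}

Let $P_n$ be the empirical distribution of the $X_i$. For a vector $e$, let $\bar e(t)$ be the mean of the $e_i$ with $X_i\in t$. We use concentration over all cells simultaneously, as in \cite{WW}. If $f$ is deterministic with $\|f-F\|_\infty\le Ch$, its oscillation on any $t\in\cR_x$ is at most $C|t|$. W.h.p., for all $x$ and all $t\in\cR_x$,
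\begin{equation} \label{eq:design}
P_n(t)/\tilde P(t)=1+\Ot(s+h^{\beta-1}),\qquad\bar f(t)=m_f(t)+\Ot\{|t|(s+h^{\beta-1})\}.
\end{equation}
Indeed $nP_0(t)\ge c\nu$, so Bernstein's inequality gives the terms in $s$ for the polynomially many cells with corners in $n^{-1}\mathbb{Z}^d$. Any other cell differs from its largest grid subcell by a subset of $2d$ grid slabs of width $1/n$, each of which holds $\Ot(1)$ points w.h.p. The terms in $h^{\beta-1}$ come from replacing $p$ by $\tilde p$.

Let $\Lambda_{x,f}$ be the measure of Lemma \ref{lem:perturb}(b) for $(\tilde P,m_f)$. It is deterministic.

\begin{lem} \label{lem:forest}
Let $f$ be deterministic and satisfy \eqref{eq:close} at $x$. Let $\mathcal G$ be a $\sigma$-field containing the $X_i$, and let $e$ be $\mathcal G$-measurable. Given $\mathcal G$, grow $B$ independent trees on bootstrap samples of the pairs $(X_i,f(X_i)+e_i+e_i^*)$, where the $e_i^*$ are independent, centered and redrawn for each tree. Suppose that w.h.p.\ the $e_i$ and all possible values of the $e_i^*$ are $\Ot(1)$, and $|\bar e|\lesssim\tau$ on $\cR_x$. Then w.h.p.\ every tree predicts within $Ch$ of $F(x)$ at $x$, and their average is
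\[
\Phi(f)(x)+\int\bar e\,d\Lambda_{x,f}+\Ot(\Delta).
\]
\end{lem}

\begin{proof}
Condition on $\mathcal G$, on the event that \eqref{eq:design} and the assumed bounds hold. For one tree, let $N_i$ be the bootstrap multiplicities, let $(P^*,m^*)$ be its cell masses and means, and put
\[
\mu(t)=\frac1{nP_n(t)}\sum_{i:X_i\in t}N_i(e_i+e_i^*).
\]
Then $E\{\mu(t)\mid\mathcal G\}=\bar e(t)$ exactly. Cells pick out at most $(n+1)^{2d}$ subsets of the sample. Apply Hoeffding's inequality to the $e_i^*$ and then Bernstein's inequality to the $n$ bootstrap draws. W.h.p., uniformly on $\cR_x$, we obtain $P^*/P_n=1+\Ot(s)$ and $\mu=\bar e+\Ot(s)=\Ot(\tau)$, and the bootstrap mean of $f$ on $t$ is $\bar f(t)+\Ot(|t|s)$. Since $m^*$ is that mean plus $\mu P_n/P^*$, and $\tau\le C|t|$,
\[
P^*/\tilde P=1+\Ot(s+h^{\beta-1}),\qquad m^*=m_f+\mu+\Ot\{|t|(s+h^{\beta-1})\}.
\]
The pairs $(P^*,m^*)$ and $(\tilde P,m_f+\mu)$ are then admissible. The two parts of Lemma \ref{lem:perturb} give
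\[
\Psi_x(P^*,m^*)=\Phi(f)(x)+\int\mu\,d\Lambda_{x,f}+\Ot(hs+h^\beta+\tau^2/h).
\]
The prediction and $\mu$ are polynomially bounded, so the exceptional event can be ignored in taking expectations. Hence the conditional mean of one tree has the claimed expansion.

By Lemma \ref{lem:regular}, each prediction is within $Ch$ of $F(x)$ w.h.p. Hoeffding's inequality, applied to the predictions truncated to this range, bounds the Monte Carlo error by $\Ot(h/\sqrt B)=\Ot(hs)$.
\end{proof}

\subsection{Completing the Proof}

We use only the following property of the errors:
\begin{equation} \label{eq:errors}
\max_i|\epsilon_i|\lesssim1\ \mbox{ and }\ \Big|\sum_ia_i\epsilon_i\Big|\lesssim\|a\|_2\ \mbox{ w.h.p., for each $a$ determined by the $X_i$.}
\end{equation}
Define
\[
L_k(x,i)=\int\frac{\one\{X_i\in t\}}{nP_n(t)}\,d\Lambda_{x,f_k}(t),
\]
with $0/0=0$, so that $\int\bar e\,d\Lambda_{x,f_k}=\sum_iL_k(x,i)e_i$. Set $W_0=L_0$ and
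\begin{equation} \label{eq:W}
W_k(x,i)=W_{k-1}(x,i)+L_0(x,i)-L_k(x,i)\{1-\zeta_k(X_i)\}-\sum_lL_k(x,l)\zeta_k(X_l)W_{k-1}(X_l,i).
\end{equation}
The weights in the theorem are $w_i=W_r(x,i)$. They depend neither on the errors nor on their distribution.

For $X_i\in t\in\cR_x$ we have $h+|X_i-x|\le C|t|$, and on the event \eqref{eq:design} also $nP_n(t)\ge c\nu$. Lemma \ref{lem:perturb}(b) then shows that each $W=L_k$ satisfies
\begin{equation} \label{eq:local}
\sum_i|W(x,i)|\Big(1+\frac{|X_i-x|}h\Big)\lesssim1,\qquad\max_i|W(x,i)|\lesssim\frac1\nu,\qquad\sum_iW(x,i)=1+\mbox{negligible}.
\end{equation}
The recursion \eqref{eq:W} preserves these three properties, the first by the triangle inequality. The first two give the upper bounds in \eqref{eq:weights}. By the first and third, the weights of the points within $\kappa^Ch$ of $x$ sum to at least $1/2$ when $C$ is large. There are $\Ot(\nu)$ such points w.h.p., so the Cauchy--Schwarz inequality gives the lower bound in \eqref{eq:weights}.

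Finally we show by induction that w.h.p.
\begin{equation} \label{eq:induction}
\hat F_k(y)=g_k(y)+\sum_iW_k(y,i)\epsilon_i+\Ot(\Delta)
\end{equation}
at $y=x$ and, if $k<r$, at every $y=X_l$. Lemma \ref{lem:forest} applies at the design points because its proof conditions on them and \eqref{eq:design} is uniform in $x$.

For $k=0$, use Lemma \ref{lem:forest} with $f=\tilde F$, $e_i=\epsilon_i+(F-\tilde F)(X_i)$ and $e^*=0$. The bound on $\bar e$ follows from \eqref{eq:errors} and a union bound over subsets picked out by cells. The lemma also shows that every tree is within $Ch$ of $F$ at every design point. Every point is out of bag for some tree w.h.p., so
\begin{equation} \label{eq:resid}
\hat\epsilon_i=\epsilon_i-\frac1n\sum_l\epsilon_l+O(h)=\Ot(1).
\end{equation}

At stage $k\ge1$, let $\mathcal G$ contain the data and all earlier forests. The responses have the form required by Lemma \ref{lem:forest}, with $f=f_k$, $e_i^*=\zeta_k(X_i)\epsilon_i^*$ and
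\[
e_i=\{1-\zeta_k(X_i)\}\{\epsilon_i+(F-\tilde F)(X_i)\}+\zeta_k(X_i)(\hat F_{k-1}-g_{k-1})(X_i).
\]
The first term has cell means $\Ot(\tau)$ by \eqref{eq:errors}. The second is $\Ot(\tau)$ at every design point, by the induction hypothesis, \eqref{eq:errors} and \eqref{eq:local}. Therefore
\[
\hat F_k^o(y)=\Phi(f_k)(y)+\sum_iL_k(y,i)e_i+\Ot(\Delta).
\]
Substituting the induction hypothesis into $e_i$ and using $\sum_i|L_k(y,i)|\lesssim1$ gives \eqref{eq:induction} with the weights \eqref{eq:W}. Together, \eqref{eq:induction} for $k=r$ and \eqref{eq:popbias} prove \eqref{eq:main}. \qed

\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Here $s=h^\beta$, and \eqref{eq:range} holds because $\beta\ge2$. By Theorem \ref{thm:main} and \eqref{eq:errors}, the error is $\Ot(h^\beta)$ w.h.p. We always have $|\hat F_r|\le C\max_i|Y_i|$, so the Cauchy--Schwarz inequality controls the contribution of the exceptional event.
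\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Choose a closed ball $U$ centered at the maximum $x_0$, and a level $a$ with $\max_{\partial U}F<a<F(x_0)$. Let $H=(\tilde F-a)_+\one_U$. Fubini's theorem gives
\[
-\int b(\tilde F)\,H\,\tilde p=\int\tilde P(t)\,\mathrm{Cov}_t(\tilde F,H)\,d\rho^{\tilde F},
\]
where the covariance is taken under $\tilde p$ normalized on the leaf $t$. For large $n$, every leaf that meets the support of $H$ lies in $U$. There $H$ is a nondecreasing function of $\tilde F$, so all the covariances are nonnegative.

There is a fixed ball in $U$ on which $F-a$ and the absolute value of one partial derivative of $F$ are bounded below by a positive constant. The same holds for $\tilde F$, which converges to $F$ in $C^1$. For leaves inside this ball the covariance equals $\mathrm{Var}_t(\tilde F)\ge ch^2$. These leaves contribute at least $c$ to $\int\tilde P(t)\,d\rho^{\tilde F}$, by Lemma \ref{lem:regular}. It follows that $\int_Ub(\tilde F)^2\ge ch^4$.

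By \eqref{eq:induction}, $\hat F_0(x)-F(x)=b(\tilde F)(x)+\sum_iw_i\epsilon_i+\Ot(\Delta)$ w.h.p. Restrict to the event \eqref{eq:weights}, which depends only on the $X_i$. Given the $X_i$, the sum is centered and has variance at least $\kappa^{-C}s^2$. The first two terms together therefore have norm at least $c(h^2+\kappa^{-C}s)$ in $L^2(\Pr\times dx|_U)$. The remainder has norm $\Ot(\Delta)$, with the exceptional event handled as in the previous proof. This is of smaller order because $\beta>2$. Finally, $h^2+s\ge n^{-2/(4+d)}$ for every $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By assumption and \eqref{eq:weights}, the right side of \eqref{eq:main} is $o(\|w\|_2)$, and $\max_i|w_i|/\|w\|_2\lesssim s$. The Berry--Esseen theorem, applied given the $X_i$, proves the first limit.

Given the data and the first forest, the $\epsilon_i^{(l)}$ are independent and centered, and they are $\Ot(1)$ by \eqref{eq:resid}. By Hoeffding's inequality, $\epsilon+\epsilon^{(l)}$ satisfies \eqref{eq:errors}. So \eqref{eq:main} holds for each rerun, with the same weights. Subtracting gives
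\[
\hat F_r^{(l)}(x)-\hat F_r(x)=\sum_iw_i\epsilon_i^{(l)}+o_P(\|w\|_2).
\]
The $R$ sums are conditionally independent with variance $\hat\sigma^2\|w\|_2^2$, where $\hat\sigma^2=n^{-1}\sum_i\hat\epsilon_i^2$ tends to $\sigma^2$ in probability by \eqref{eq:resid}. Their conditional Berry--Esseen bounds are $\Ot(s)$ with probability tending to one. The sum $\sum_iw_i\epsilon_i$ is fixed by the conditioning. After division by $\sigma\|w\|_2$, all $R+1$ sums therefore converge jointly to independent standard normal variables. The continuous mapping theorem gives the second limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
First run the procedure, including the reruns, on the relevant features alone. This run is independent of the $Z_i$. Its output depends on polynomially many nodes: those on the paths to $x$ and, where the procedure needs them, to the design points. By Appendix A, w.h.p.\ each of these nodes that is split has candidate scores of at least $ch^2$. Also, w.h.p., all responses and all bootstrap multiplicities are $\Ot(1)$.

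At each such node, add the candidates on the noise features with their own positions and Gumbel variables. The node contains $N\ge\nu$ bootstrap points. For a candidate $(j,u)$, Hoeffding's inequality in the $Z_{ij}$ gives w.h.p.
\[
\sum_{i:X_i\in t}N_ia_i(\one\{Z_{ij}\le u\}-u)=\Ot(\sqrt N),
\]
both for $a_i=1$ and for $a_i$ equal to the response. The two child means are thus within $\Ot(s)$ of the mean of the node, and the score is $\Ot(s^2)=o(h^2)$. The probability that these bounds hold and a noise candidate nevertheless wins is at most $d'K2^{-\kappa}$ per node, which is negligible.

By a union bound, w.h.p.\ adding the noise features changes none of these nodes. The same argument covers every node of each initial forest, since each split node contains a design point. That forest splits on all $d$ relevant features, because its leaves have diameter at most $Ch$. The two runs therefore use the same tapers and return the same output.
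\end{proof}

\end{document}
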